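# Minimax rates for sparse semiparametric discriminant analysis under heavy zero inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many features in sequencing data are zero for almost all subjects, yet existing theory for discriminant analysis under the truncated latent Gaussian copula model treats the proportion of zeros as a constant. We determine its effect on estimation of the classification direction. Suppose that each of $p$ covariates is nonzero with probability at least $q$, where $q$ is small, and that the direction has at most $s$ nonzero entries, $2\le s\le p$. Suppose also that the class proportions are bounded away from zero and that the latent correlation matrix has condition number at most a fixed $\kappa>1$. Put $L=\log(1/q)$. When $n\ge q^{-(\kappa+1)}$ and $nq^2$ exceeds a constant multiple of $\log(ep/s)$, the minimax squared error from $n$ observations is of order
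$$\frac{s\log(ep/s)}{nq^2L^2}+\frac{\min(s,L)}{nq^{\kappa+1}L^{(\kappa+5)/2}}.$$
We also find the rate for all other $n$, except when $nq^2$ is within a constant factor of $\log(ep/s)$, where the risk can jump. The condition number thus enters as an exponent, but its cost is added to the cost of dimension and does not multiply it. As $q\to0$, no method can reliably find the sign of a coefficient from $q^{-a}$ observations with $a<\kappa+1$, even with two covariates.

## 1 Introduction

The truncated latent Gaussian copula model (Yoon et al., 2020) describes a zero-inflated measurement as a monotone function of a Gaussian variable that is recorded only above a threshold. Chung, Ni and Gaynanova (2022) add a binary class label to this model. Their target, the classification direction $\beta^*$, is the coefficient vector in the regression of the latent label on the latent covariates. They use its support and signs to identify bacterial genera associated with Crohn's disease, and give the rate $s\log p/n$ for its squared estimation error.

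That rate is derived with the thresholds and the latent condition number bounded by constants, so it does not show what the zeros cost. In their data, some genera are zero in 96% of the subjects. The cost can be large well before that level. Two covariates with 90% zeros and latent correlation $-0.8$ are nonzero together in fewer than two subjects per million, yet $\beta^*$ depends on their correlation.

Several lines of work bear on this question. For continuous margins, rank-based copula regression attains the rate of sparse linear regression (Cai and Zhang, 2018; Zhao, 2026; see also Barber and Kolar, 2018). For binary and truncated margins, Fan et al. (2017) and Yoon et al. (2020) estimate latent correlations under bounded thresholds. When covariates are missing independently of their values, the dependence on the observation probability $q$ is studied by Loh and Wainwright (2012), Wang et al. (2019) and Risebrow and Berrett (2026). There a pair is observed with probability $q^2$ whatever its correlation, and Wang et al. (2019) show that a factor $q^{-2}$ arises when the covariance is unknown.

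For censored Gaussian vectors, Wu et al. (2019) note that large thresholds require exponentially many observations, and Bhattacharyya et al. (2025) give upper bounds in terms of the smallest probability of observing a pair. Cougoul et al. (2019) point out that negative associations between rare taxa are hard to test. The joint tail probability behind this difficulty is classical (Ledford and Tawn, 1996). To our knowledge, the minimax rate for $\beta^*$ under heavy truncation has not been determined.

Two obstacles stand in the way. First, the latent correlations can be estimated with very different precisions. A uniform entrywise bound would charge the worst precision to all $s\log p$ degrees of freedom, and this turns out to be wasteful. Second, some entries cannot be estimated accurately at all, so the usual route through a restricted eigenvalue condition on the estimated matrix is not available.

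Our contributions, for fixed $\kappa$, small $q$ and $s\ge2$, are: (a) a lower bound for all estimators, valid even when the margins are known; (b) an explicit rank-based estimator that matches it, including all logarithmic factors, when $nq^2$ exceeds a constant multiple of $\log(ep/s)$; (c) the exact exponent $\kappa+1$ of the sample size needed for consistency in fixed dimension; (d) the smaller exponent $(\kappa+1)^2/(4\kappa)$ that applies when the correlations among covariates are known.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail function. Under $\mathbb P_r$, the pair $(W_1,W_2)$ is standard bivariate normal with correlation $r$ and density $\phi_r$. We write $x\vee y=\max(x,y)$, $x_+=x\vee0$ and $\log_+x=(\log x)_+$.

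Two numbers $\kappa>1$ and $M_0>0$ are fixed throughout. Positive constants $c,C,c_0,C_0,\dots$ depend only on them, and $x\asymp y$ means $cy\le x\le Cy$.

### 2.2 Model

**Definition 1** (Chung et al., 2022). Let $(Z_0,\dots,Z_p)^\top\sim \mathrm N(0,\Sigma)$, where $\Sigma=[\sigma_{jk}]$ is a correlation matrix. We observe $n$ independent copies of
$$Y=1(Z_0>\Delta_0),\qquad X_j=1(Z_j>\Delta_j)\,g_j(Z_j),\quad j=1,\dots,p,$$
where each $g_j$ is strictly increasing and positive on $(\Delta_j,\infty)$.

The thresholds and the functions $g_j$ are unknown. Let $\Sigma_{22}$ be the covariate block of $\Sigma$, and let $\Sigma_{21}=(\sigma_{10},\dots,\sigma_{p0})^\top$. The classification direction is $\beta^*=\Sigma_{22}^{-1}\Sigma_{21}$.

Our estimator uses a lower bound $q$ on the probabilities $\mathbb P(X_j>0)$, and upper bounds $M_0$, $\kappa$ and $s$ on $|\Delta_0|$, the condition number and the sparsity. Define
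$$L=\log\frac1q,\qquad \ell=\log\frac{ep}{s},\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad N=nq^{\kappa+1}L^{(\kappa-1)/2},\qquad \delta=\frac{\log(e+1/N)}{L}.$$
The most negative correlation compatible with $\kappa$ is $-\rho$. Up to constants, $N$ is the expected number of subjects in which two covariates with this correlation and prevalence $q$ are both nonzero. The rate will be
$$\psi=\psi_1+\psi_2,\qquad \psi_1=\frac{s\ell}{nq^2L^2},\qquad \psi_2=\frac{\delta^2\min(1,s\delta)}{1+N}.\tag{1}$$

### 2.3 Estimation of the latent correlations

Put $\bar q=q/2$ and $t=\bar\Phi^{-1}(\bar q)$. We use two increasing bridge functions,
$$H(r)=\mathbb P_r(W_1>t,W_2>t),\qquad O_a(r)=\log\frac{\mathbb P_r(W_1>a,W_2>t)}{\mathbb P_r(W_1\le a,W_2>t)}.$$
The *clipped inverse* of such a function on a closed interval is its inverse there, extended by the corresponding endpoint to values outside the range, including $\pm\infty$.

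A *batch* consists of three groups of $m$ observations, numbered $0,1,2$. From group 0 we compute the $\lceil m\bar q\rceil$-th largest value $x_j^\circ$ of each covariate. We also compute $t_0=\bar\Phi^{-1}(\bar Y)$, clipped to $[-M_0,M_0]$, where $\bar Y$ is the mean label in group 0. In groups 1 and 2 we set $B_{ij}=1(X_{ij}>x_j^\circ)$.

Let $\widehat P_{jk}$ and $\widehat P_j^y$ be the frequencies in group 1 of $\{B_{ij}=B_{ik}=1\}$ and $\{B_{ij}=1,Y_i=y\}$. Let $\widehat c_{jk}^{(g)}$ be the average of $(B_{ij}-\bar q)(B_{ik}-\bar q)$ over group $g$.

A first batch, with $m=\lfloor n/6\rfloor$, is used only for screening. We call a pair of distinct covariates *weak* if $\widehat P_{jk}/\bar q^2\in[1/2,2]$ in that batch. Every later batch gives a symmetric matrix $\widehat\Sigma$ with unit diagonal and the following entries.

- For the label, $\widehat\sigma_{j0}$ is the clipped inverse of $O_{t_0}$ on $[-\rho,\rho]$, evaluated at $\log(\widehat P_j^1/\widehat P_j^0)$. It is zero if both frequencies vanish.
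- For a pair that is not weak, $\widehat\sigma_{jk}$ is the clipped inverse of $H$ on $[-\rho,\rho]$, evaluated at $\widehat P_{jk}$.
- For a weak pair, $\widehat\sigma_{jk}=\Psi(\widehat c_{jk}^{(1)},\widehat c_{jk}^{(2)})$, where
$$\Psi(x,y)=2h\Big(\frac{x+y}2\Big)-\frac{h(x)+h(y)}2 .$$
Here $h$ is the clipped inverse of $G=H-\bar q^2$ on $[-2C_1/L,2C_1/L]$, with $C_1$ from Lemma 4.

These are variants of the tetrachoric correlation. The function $\Psi$ is the half-sample bias correction of Quenouille (1949).

### 2.4 Estimation of the classification direction

We use iterative hard thresholding (Blumensath and Davies, 2009; Jain et al., 2014) with fresh data at each step, a device also used by Balakrishnan et al. (2017). Let $\psi_0$ be a small constant and $C_0$ a large one. We return $\widehat\beta=0$ unless
$$\psi\le\psi_0\quad\text{and}\quad nq^2\ge C_0\ell.\tag{2}$$
Under (2), put
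$$s_1=\min\{p,\lceil(1+\kappa^4)s\rceil\},\qquad \gamma=1-\frac{1}{2\kappa^4},\qquad T=\Big\lceil\frac{\log\psi}{2\log\gamma}\Big\rceil .$$
From the observations not used for screening, form disjoint batches with group sizes
$$m_i=\big\lfloor(1-\sqrt\gamma)\,\gamma^{(T-i)/2}\,n/6\big\rfloor,\qquad i=1,\dots,T.$$
Together they contain at most $n/2$ observations. Let $\widehat\Sigma^{(i)}$ be the matrix from batch $i$. Starting at $\beta^{(0)}=0$, set
$$\beta^{(i)}=\Pi\,\mathcal T\Big\{\beta^{(i-1)}+\kappa^{-1}\big(\widehat\Sigma^{(i)}_{21}-\widehat\Sigma^{(i)}_{22}\beta^{(i-1)}\big)\Big\},\qquad \widehat\beta=\beta^{(T)}.\tag{3}$$
Here $\mathcal T$ keeps the $s_1$ entries largest in absolute value, and $\Pi$ projects onto the Euclidean ball of radius $\sqrt\kappa$. The matrices need not be positive semidefinite.

## 3 Theoretical Results

We work under the following assumptions.

**Assumption 1** (Class proportions). $|\Delta_0|\le M_0$.

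**Assumption 2** (Prevalence). $\mathbb P(X_j>0)\ge q$ for $j=1,\dots,p$.

**Assumption 3** (Condition number). $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.

**Assumption 4** (Sparsity). $\beta^*$ has at most $s$ nonzero entries.

Let
$$\mathcal R=\inf_{\widetilde\beta}\ \sup\ \mathbb E\|\widetilde\beta-\beta^*\|_2^2,$$
where the infimum is over all estimators and the supremum is over all distributions in Definition 1 that satisfy Assumptions 1–4. In all statements and proofs, $2\le s\le p$ and $q\le q_0$, where $q_0>0$ is a sufficiently small constant depending only on $\kappa$ and $M_0$.

**Theorem 1.** *For every $n\ge1$ we have $\mathcal R\ge c\min(1,\psi)$. If $nq^2\le c_0\ell$, then $\mathcal R\ge c$. Both bounds remain true when $\Delta_0=0$, every covariate is nonzero with probability exactly $q$, and the functions $g_j$ are known.*

**Theorem 2.** *Under Assumptions 1–4, if $nq^2\ge C_0\ell$, the estimator of Section 2.4 satisfies*
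$$\mathbb E\|\widehat\beta-\beta^*\|_2^2\le C\min(1,\psi).$$

Since $\|\beta^*\|_2^2\le\kappa$, the two theorems give
$$\mathcal R\asymp\begin{cases}\min(1,\psi),& nq^2\ge C_0\ell,\\ 1,& nq^2\le c_0\ell.\end{cases}$$
For $N\ge1$ we have $\delta\asymp1/L$, so that
$$\psi\asymp\frac{s\log(ep/s)}{nq^2L^2}+\frac{\min(s,L)}{nq^{\kappa+1}L^{(\kappa+5)/2}}.$$
This is the rate in the abstract, understood as capped at a constant.

The distinction between the two cases is needed. Suppose that $p$ is so large that $N\ge1$ when $nq^2=c_0\ell$, and that $s=o(L^2)$. Then multiplying $n$ by a constant lowers the risk from order one to order $s/L^2$.

The lower bound also shows how the rate of Chung et al. (2022) must depend on their bound $M$ on the thresholds. Take $q=\bar\Phi(M)$ with $M$ large, and $s=p=2$. Any uniform risk bound $Ks\log p/n$ that holds for all large $n$ must have $K\ge cM^{-4}e^{(\kappa+1)M^2/2}$.

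**Corollary 1.** *Let $q\to0$.*

*(a) Along any sequence with $nq^2\ge C_0\ell$, we have $\mathcal R\to0$ if and only if*
$$s\log(ep/s)=o(nq^2L^2)\qquad\text{and}\qquad \liminf\frac{\log n}{\log(1/q)}\ge\kappa+1.$$

*(b) Fix $s$, $p$ and $x\in(0,\kappa+1)$, and let $n=\lceil q^{-(\kappa+1-x)}\rceil$. Then $\mathcal R\asymp x^2\min(1,sx)$ for all sufficiently small $q$.*

By part (b), below the critical sample size the error depends on $n$ only through $\log n/\log(1/q)$. The difficulty also affects the signs that are used to interpret the direction.

**Proposition 1.** *Let $p=s=2$ and $a<\kappa+1$. There are two matrices $\Sigma$, which satisfy Assumption 3 and do not depend on $q$, with $\beta_2^*>0$ under one and $\beta_2^*<0$ under the other, and with the following property. If $\Delta_0=0$, both prevalences equal $q$ and $n\le q^{-a}$, then the total variation distance between the two laws of the sample tends to zero as $q\to0$.*

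Unlabeled data can supply $\Sigma_{22}$. This lowers the exponent, which nevertheless still grows with $\kappa$.

**Proposition 2.** *Fix $s$ and $p$, let $n=\lceil q^{-a}\rceil$, and let $q\to0$. If estimators may use the true $\Sigma_{22}$, the minimax risk under Assumptions 1–4 tends to zero for $a>(\kappa+1)^2/(4\kappa)$. It stays bounded away from zero for $a<(\kappa+1)^2/(4\kappa)$.*

We outline the arguments. Both lower bounds in Theorem 1 rest on one divergence inequality. It bounds the information about a nonpositive correlation by a constant times $L^2$ times the probability that both variables are nonzero. The term $\psi_1$ comes from covariates that are independent of the label but weakly correlated with an informative covariate. The term $\psi_2$ comes from strongly negatively correlated pairs that share a common factor with the label.

For the upper bound, Assumption 3 allows each covariate only a bounded number of strongly negative partners. We bound their errors in mean square, with no union bound, and this separates $\psi_2$ from the dimension. Assumption 3 also forces both coefficients of a pair with correlation $-\rho+d$ to be $O(\sqrt d)$, which produces the factor $\min(1,s\delta)$. The errors of the many weak pairs are summed using a Gaussian Hölder inequality of Chen et al. (2015).

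## 4 Discussion

Under heavy zero inflation, the error in the classification direction has two sources. Searching among many covariates has the effective sample size $nq^2L^2$. Covariates that almost exclude each other add a term of order $q^{-(\kappa+1)}/n$, up to logarithms, which does not grow with $p$. The second term is a worst case over Assumption 3, and a particular matrix with a large condition number need not attain it. The estimator reduces each covariate to an indicator, so the magnitudes of the nonzero values can improve the minimax rate only by a constant.

Several questions remain. We have not located the transition between $nq^2=c_0\ell$ and $nq^2=C_0\ell$. We have not tracked how the multiplicative constants depend on $\kappa$, and our estimator needs $q$, $s$, $\kappa$ and $M_0$. We do not determine whether the Kendall's $\tau$ estimator of Chung et al. (2022) attains the rate. Finally, our results concern the direction and its interpretation. They do not give lower bounds on the misclassification rate.

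## Appendix A. Proofs of theoretical results

Put $b^*=(1,-\beta^{*\top})^\top$. Since $\Sigma$ has unit diagonal, Assumption 3 places its eigenvalues in $[1/\kappa,\kappa]$. Moreover,
$$|\sigma_{jk}|\le\rho\ \ (j\ne k),\qquad \sum_k\sigma_{jk}^2\le\kappa,\qquad \|b^*\|_2^2\le\kappa.\tag{4}$$
These follow, in turn, from eigenvalue interlacing, from $\Sigma^2\preceq\kappa\Sigma$, and from $b^{*\top}\Sigma b^*\le1$.

In the lower bounds and in Lemma 1 we take $\Delta_0=0$, $g_j=\exp$ and $\Delta_j=t=\bar\Phi^{-1}(q)$, and we define $H$ with this $t$. Elsewhere $t=\bar\Phi^{-1}(q/2)$. Lemma 8 covers both choices. We use without comment that any fixed power of $L$ is smaller than any fixed positive power of $1/q$ when $q\le q_0$.

### A.1 Proofs of the results in Section 3

**Proof of Theorem 1.** We use the standard reductions of Fano and Assouad (Tsybakov, 2009). Let $w_*\le\rho$ be the constant of Lemma 1.

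*Step 1: the term $\psi_1$.* Put $k=s-1$ and $J=\lfloor(p-1)/k\rfloor$. Then $J+1\ge\max(2,p/s)$, so $\log(J+1)\ge c\ell$. Choose $k$ disjoint blocks of size $J$ in $\{2,\dots,p\}$. In each block, independently and uniformly, select one index or none. Set $\theta_j=-\vartheta$ at the selected indices and $\theta_j=0$ elsewhere, where $\vartheta>0$ and $k\vartheta^2\le w_*^2/4$.

Put $u=w_*/2$. Let $Z_0,Z_2,\dots,Z_p,\xi$ be independent standard normal variables, and let
$$Z_1=uZ_0+\sum_{j\ge2}\theta_jZ_j+(1-u^2-\|\theta\|_2^2)^{1/2}\,\xi .$$
The extreme eigenvalues of $\Sigma$ are $1\pm(u^2+\|\theta\|_2^2)^{1/2}$, so Assumption 3 holds. The variable $Z_1-\sum_j\theta_jZ_j$ is independent of $Z_2,\dots,Z_p$. Hence
$$\beta^*=\frac{u}{1-\|\theta\|_2^2}\,(1,-\theta^\top)^\top,$$
which has at most $s$ nonzero entries.

Fix one block and the selections in all other blocks. We compare selecting $j$ with selecting none. Reveal all latent variables except $Z_1$ and $Z_j$. Their law is the same under both choices. The conditional law of $(Z_1,Z_j)$ depends on them only through the standardized version $F$ of $uZ_0+\sum_{i\ne j}\theta_iZ_i$. Lemma 1, with $w_2=0$, $\sigma'=-\vartheta$ and $\sigma=0$, bounds the Kullback–Leibler divergence between the samples by
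$$Cnq^2\min(1,L^2\vartheta^2).\tag{5}$$

Suppose that (5) is at most $\frac1{10}\log(J+1)$. Then every rule misidentifies the selection in this block with probability at least $1/4$. This follows from Fano's inequality if $J\ge2$ and from Pinsker's inequality if $J=1$. On the other hand, an estimate of $\beta^*$ with error below $u\vartheta/2$ on the block identifies the selection. Summing over blocks gives $\mathcal R\ge ck\vartheta^2$.

For a small constant $c_2$, the choice $\vartheta^2=c_2\min\{1/k,\ \ell/(nq^2L^2)\}$ meets the requirement on (5). It gives $\mathcal R\ge c\min(1,\psi_1)$. If $nq^2\le c_0\ell$ with $c_0$ small, then $\vartheta^2=c_2/k$ also meets the requirement, and gives $\mathcal R\ge c$.

*Step 2: the term $\psi_2$.* For a small constant $c_3\le\min(\rho/2,w_*^2)$, put
$$\bar\delta=\min(1,\delta),\qquad d=c_3\bar\delta,\qquad \vartheta=\frac d{\sqrt{1+N}},\qquad K=\min\{\lfloor s/2\rfloor,\lfloor1/\bar\delta\rfloor\}.$$
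Group the first $2K$ covariates into pairs. Let $F$ be a standard normal factor. Give it correlation $u_0=\sqrt{\rho/2}$ with $Z_0$ and correlation $w=\sqrt{d/2}$ with each paired covariate. Given $F$, let $Z_0$ and the $K$ pairs be independent. The unconditional correlation within pair $i$ is
$$\sigma_i\in\{-\rho+d,\ -\rho+d+\vartheta\}.$$
All remaining covariates are independent of everything else.

Then $\Sigma=D+vv^\top$, where $v=(u_0,w,\dots,w,0,\dots,0)^\top$ and $D$ is block diagonal. On pair $i$, the vector $(1,-1)$ is orthogonal to $v$, and is an eigenvector of $\Sigma$ with eigenvalue $1-\sigma_i\in[1,1+\rho]$. The vector $(1,1)$ is an eigenvector of $D$ with eigenvalue
$$x_i=1+\sigma_i-d\in[1-\rho,1].$$
On the orthogonal complement of the vectors $(1,-1)$, the spectrum of $D$ therefore lies in $[1-\rho,1]$. Also $\|v\|_2^2=\rho/2+Kd\le\rho$. So the spectrum of $\Sigma$ lies in $[1-\rho,1+\rho]$, and Assumption 3 holds.

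By the Sherman–Morrison formula, $\beta^*$ vanishes outside the pairs, and both of its entries on pair $i$ equal
$$\frac{u_0w}{A_ix_i+d},\qquad A_i=1+d\sum_{i'\ne i}\frac1{x_{i'}}\in[1,C].$$
Switching $\sigma_i$ alone changes these entries by at least $c\sqrt d\,\vartheta$.

Given $F$, the switch affects only pair $i$. By Lemmas 1 and 8(a), the divergence between the two samples is at most
$$CnL^2\vartheta^2H(-\rho+2d)\le Cc_3^2\,\frac{N}{1+N}\,\log^2(e+1/N)\,(e+1/N)^{Cc_3}.$$
For small $c_3$ this is at most $1/2$, uniformly in $N>0$. Assouad's argument, which sums the two-point bounds over the pairs, gives
$$\mathcal R\ge cKd\vartheta^2\ge c\,\frac{\bar\delta^2\min(1,s\bar\delta)}{1+N}.$$
If $\delta\le1$, the right side is $c\psi_2$. If $\delta>1$, then $N\le1$ and the right side is at least a constant. Together with Step 1, this proves the theorem. ∎

**Proof of Theorem 2.** If $\psi>\psi_0$, the claim follows from (4). So assume (2).

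*Step 1: consequences of (2).* Since $2/(1-\rho)=\kappa+1$, we can fix $\eta\in(0,1/2]$ with
$$\max\Big\{\frac2{1-\rho/2},\ \frac1{1-\rho^2}\Big\}\le\kappa+1-4\eta.\tag{6}$$
Take $\psi_0<\eta^3/2$. If $N<q^\eta$, then $\delta>\eta$ and $\psi_2\ge\eta^3/2$, which is excluded. Hence $N\ge q^\eta$ and $\delta\le1$. Since $\psi\ge L^{-3}/(1+N)$,
$$\frac1{nq^{\kappa+1-3\eta}}=\frac{q^{3\eta}L^{(\kappa-1)/2}}N\le\frac{2q^{2\eta}L^{(\kappa-1)/2}}{1+N}\le q^\eta\psi.\tag{7}$$
In particular, $nq^2\ge q^{-\eta}$.

Next, $\psi_1\le1$ gives $s\le nq^2L^2\le(nq^2)^2$. Therefore
$$\log p\le\ell+2\log(nq^2)\le2nq^2/C_0.\tag{8}$$
Let $\mathcal A$ be the screening event of Lemma 4. For large $C_0$, (8) yields
$$\mathbb P(\mathcal A^c)\le Ce^{-cnq^2}\le\frac C{(nq^2)^2}\le C\psi.\tag{9}$$

We have $\gamma^T\le\sqrt\psi\le\gamma^{T-1}$ and $\psi\ge\log p/(nq^2L^2)$. It follows that
$$\frac n{m_i}\le C\gamma^{-(T-i)/2}\le C\psi^{-1/4},\qquad m_iq^2\ge c\,(nq^2)^{3/4}(\log p)^{1/4}L^{-1/2}.\tag{10}$$
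Rounding changes only the constants, because the last expression is large. By (8) and $nq^2\ge q^{-\eta}$, that expression exceeds $\max(L^2,6L^{-1}\log p)$. So Lemma 5 applies to every batch.

*Step 2: contraction.* Let $E^{(i)}$ consist of rows $1,\dots,p$ of $\widehat\Sigma^{(i)}-\Sigma$, and let $b=(1,-\beta^{(i-1)\top})^\top$. The vector $y$ in braces in (3) satisfies
$$y-\beta^*=(I-\kappa^{-1}\Sigma_{22})(\beta^{(i-1)}-\beta^*)+\kappa^{-1}E^{(i)}b .$$
The matrix $I-\kappa^{-1}\Sigma_{22}$ has operator norm at most $1-\kappa^{-2}$. The projection $\Pi$ preserves sparsity and does not increase the distance to $\beta^*$. Define
$$\|x\|_\#=\max_{|A|\le s+s_1}\|x_A\|_2 .$$
Lemma 9 gives
$$\|\beta^{(i)}-\beta^*\|_2\le(1-\kappa^{-4})\|\beta^{(i-1)}-\beta^*\|_2+2\|E^{(i)}b\|_\# .$$

Put $e_i^2=\mathbb E(1_{\mathcal A}\|\beta^{(i)}-\beta^*\|_2^2)$. Apply Lemma 5 conditionally on the earlier batches, and then Minkowski's inequality:
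$$e_i\le\Big(1-\kappa^{-4}+C\frac n{m_i}\psi^{1/3}\Big)e_{i-1}+C\frac n{m_i}\sqrt\psi .$$
By (10), $(n/m_i)\psi^{1/3}\le C\psi_0^{1/12}$, with a constant that does not depend on $\psi_0$. For small $\psi_0$, the factor multiplying $e_{i-1}$ is thus at most $\gamma$. Hence
$$e_T\le\gamma^T\sqrt\kappa+C\sqrt\psi\sum_{i=1}^T\gamma^{(T-i)/2}\le C\sqrt\psi .$$
The squared error never exceeds $4\kappa$, so (9) completes the proof. ∎

**Proof of Corollary 1.** If $\delta\to0$, then $\psi_2\to0$. If $\delta$ is bounded away from zero along a subsequence, then $N\to0$ along it and $\psi_2$ is bounded away from zero. Also, $\delta\to0$ is equivalent to $\liminf(\log n)/L\ge\kappa+1$. Part (a) now follows from Theorems 1 and 2.

In part (b), $N\to0$ and $\delta\to x$. If $x<\kappa-1$, then $nq^2\to\infty$ and $\psi\to x^2\min(1,sx)$, so both theorems apply. If $x\ge\kappa-1$, both sides of the claim are of order one, by Theorem 1 and (4). ∎

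**Proof of Proposition 1.** For a small fixed $d>0$, put $\bar\sigma=-\rho+3d$ and
$$\sigma_{01}=d,\qquad\sigma_{02}=\bar\sigma d,\qquad\sigma_{12}=\bar\sigma\pm d .$$
The operator norm of $\Sigma-I$ is at most $\rho-2d+\sqrt2\,d\le\rho$, so Assumption 3 holds. Moreover,
$$\beta_2^*=\frac{\sigma_{02}-\sigma_{12}\sigma_{01}}{1-\sigma_{12}^2}=\mp\frac{d^2}{1-\sigma_{12}^2}.$$
Lemma 1 with $F=Z_0$ bounds the divergence between the samples by
$$CnH(-\rho+4d)\le q^{2/(1-\rho+4d)-a+o(1)}.$$
This tends to zero if $d$ is small enough, and Pinsker's inequality finishes the proof. ∎

**Proof of Proposition 2.** The critical exponent equals $1/(1-\rho^2)$, which exceeds one. Suppose that $a$ is larger, and use one batch with $m=\lfloor n/3\rfloor$. By Lemma 3(a) and (c), each $\widehat\sigma_{j0}$ is consistent in probability, uniformly over the model. These estimates are bounded, so the risk of $\Sigma_{22}^{-1}\widehat\Sigma_{21}$ tends to zero.

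Suppose that $a$ is smaller. Take $\Sigma_{22}=I$ and $\beta^*=(r,0,\dots,0)^\top$, with $r\in\{-\rho,-\rho+d\}$ and $d>0$ small. The marginal laws of $Y$ and $X_1$ do not depend on $r$. Their joint law is therefore determined by its restriction to $\{Y=1,X_1>0\}$, and the total variation distance for one observation is at most four times the larger of the two probabilities of that event. By Lemma 8(c), this is at most $q^{1/\{1-(\rho-d)^2\}+o(1)}$, which is $o(1/n)$ for small $d$. The two-point bound gives a risk of at least $cd^2$. ∎

### A.2 Main supporting lemmas

**Lemma 1.** *There is a constant $w_*\in(0,\rho]$ with the following property. Let $(F,Z_1,Z_2)$ be centered Gaussian with unit variances, with $\operatorname{Corr}(F,Z_i)=w_i$, $|w_i|\le w_*$, and with $\operatorname{Corr}(Z_1,Z_2)=\sigma$. Let $Q_\sigma$ be the law of $(F,Z_1\vee t,Z_2\vee t)$. If $-\rho\le\sigma'\le\sigma\le w_1w_2$, then*
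$$\mathrm{KL}(Q_{\sigma'}\|Q_\sigma)\le C\min\{1,L^2(\sigma-\sigma')^2\}\,H(\sigma).$$

*Proof.* Given $F$, the observation is equivalent to $(W_1\vee a_1,W_2\vee a_2)$ under $\mathbb P_r$, where
$$a_i=\frac{t-w_iF}{(1-w_i^2)^{1/2}},\qquad r=\frac{\sigma-w_1w_2}{\{(1-w_1^2)(1-w_2^2)\}^{1/2}}.$$
Define $r'$ from $\sigma'$ in the same way. For small $w_*$, we have $-(1+\rho)/2\le r'\le r\le0$ and $r-r'\le2(\sigma-\sigma')$.

By Lemma 8(a), the event $|F|>t/(2w_*)$ has probability at most $H(-\rho)\le H(\sigma)$ if $w_*$ is small. On this event we bound the conditional divergence by that of the uncensored pair, which is at most $C(r-r')^2$.

Off this event, $a_1,a_2\in[t/2,3t]$. Let $S=(a_1,\infty)\times(a_2,\infty)$ and
$$I=\int_S\Big(\frac{\phi_{r'}}{\phi_r}-1\Big)^2\phi_r .$$
The censored law has four parts: the quadrant $S$, two edges, and an atom. We claim that each contributes at most $I$ to the $\chi^2$ divergence. This is immediate for $S$.

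On the edge $\{W_1=x>a_1,\ W_2\le a_2\}$, the density is $\phi(x)-f_r(x)$, where $f_r(x)=\int_{a_2}^\infty\phi_r(x,y)\,dy$. Since $rx\le0\le a_2$, we have $f_r(x)\le\phi(x)/2$. The contribution is therefore at most $\int_{a_1}^\infty(f_{r'}-f_r)^2/f_r$, which is at most $I$ by the Cauchy–Schwarz inequality. The other edge is symmetric.

The atom has mass $1-\bar\Phi(a_1)-\bar\Phi(a_2)+\mathbb P_r(S)\ge\mathbb P_r(S)$. Its contribution is at most $\{\mathbb P_{r'}(S)-\mathbb P_r(S)\}^2/\mathbb P_r(S)\le I$. This proves the claim, so the conditional divergence is at most $4I$.

For $x,y\ge0$, the form $(x^2+y^2+2|r|xy)/(1-r^2)$ increases with $|r|$. Thus $\phi_{r'}/\phi_r\le C$ on $S$. Also $|\log(\phi_{r'}/\phi_r)|\le C(r-r')(1+x^2+y^2)$. On $S$, these bounds give
$$|\phi_{r'}/\phi_r-1|\le C\min\{1,(r-r')(1+x^2+y^2)\}.$$
By Lemma 8(b), $I\le C\min\{1,L^2(r-r')^2\}\mathbb P_r(S)$. Finally, the average of $\mathbb P_r(S)$ over $F$ is $H(\sigma)$. ∎

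**Lemma 2.** *Under Assumption 3, if two covariates satisfy $\sigma_{jk}=-\rho+d$, then $\beta_j^{*2}+\beta_k^{*2}\le Cd$.*

*Proof.* Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\Sigma$. Let $u$ and $u'$ be the normalized sum and difference of the $j$th and $k$th coordinate vectors. Then $u^\top\Sigma u=1-\rho+d$ and $u'^\top\Sigma u'=1+\rho-d$. Since $\kappa=(1+\rho)/(1-\rho)$,
$$\lambda_-\ge\lambda_+/\kappa\ge1-\rho-d,\qquad\lambda_+\le\kappa\lambda_-\le1+\rho+\kappa d .$$
Consequently $u^\top(\Sigma-\lambda_-I)u\le2d$ and $u'^\top(\lambda_+I-\Sigma)u'\le(\kappa+1)d$.

The vector $\Sigma b^*$ vanishes on the covariate coordinates. The Cauchy–Schwarz inequality for positive semidefinite forms and (4) now give
$$\lambda_-|u^\top b^*|=|u^\top(\Sigma-\lambda_-I)b^*|\le C\sqrt d,\qquad \lambda_+|u'^\top b^*|=|u'^\top(\lambda_+I-\Sigma)b^*|\le C\sqrt d .$$
The claim follows because $\beta_j^{*2}+\beta_k^{*2}=(u^\top b^*)^2+(u'^\top b^*)^2$. ∎

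We now consider one batch. Let $a_j$ be the maximum of $\Delta_j$ and the $\lceil m\bar q\rceil$-th largest latent value of covariate $j$ in group 0. Then $B_{ij}=1(Z_{ij}>a_j)$. Put
$$q_j=\bar\Phi(a_j),\qquad \epsilon_j=|q_j/\bar q-1|\quad(j\ge1),\qquad\epsilon_0=|t_0-\Delta_0|,\qquad \mathcal G_0=\Big\{\max_{0\le j\le p}\epsilon_j\le1/L\Big\}.$$
Let $\mathbb E_0$ denote expectation given group 0, and put $P_{jk}=\mathbb E_0\widehat P_{jk}$ and $P_j^y=\mathbb E_0\widehat P_j^y$.

**Lemma 3.** *Under Assumptions 1–3, the following hold.*

*(a) For $0\le j\le p$ and $0<x\le1$, we have $\mathbb P(\epsilon_j>x)\le2e^{-cmqx^2}$.*

*(b) On $\mathcal G_0$, for distinct covariates $j$ and $k$,*
$$|a_j-t|\le C\epsilon_j/t,\qquad|\log P_{jk}-\log H(\sigma_{jk})|\le C(\epsilon_j+\epsilon_k).$$

*(c) On $\mathcal G_0$,*
$$|\widehat\sigma_{j0}-\sigma_{j0}|\le C\sum_{y=0}^1|\widehat P_j^y/P_j^y-1|+Ct(\epsilon_0+\epsilon_j).$$
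*Here $P_j^y\ge q^{1/(1-\rho^2)+o(1)}$, uniformly as $q\to0$. If $|\sigma_{j0}|\le1/L$, then $P_j^y\ge q/L$.*

*(d) On $\mathcal G_0$, the estimate used for a pair that is not weak satisfies, with $d=\sigma_{jk}+\rho$,*
$$\mathbb E_0(\widehat\sigma_{jk}-\sigma_{jk})^2\le\frac{C(d+1/L)^2}{1+mH(\sigma_{jk})}+C(\epsilon_j+\epsilon_k)^2 .$$

*Proof.* (a) For $j\ge1$, we have $q_j=\min\{\bar\Phi(\Delta_j),U\}$, where $U$ is the $\lceil m\bar q\rceil$-th smallest of $m$ uniform variables. Since $\bar\Phi(\Delta_j)\ge\bar q$, it follows that $|q_j-\bar q|\le|U-\bar q|$. The binomial Chernoff bounds give the claim. For $j=0$, use Hoeffding's inequality and the Lipschitz continuity of the clipped quantile function.

(b) The first bound follows from $\phi(x)/\bar\Phi(x)\ge x$. The second then follows from Lemma 8(b).

(c) The first inequality is trivial if either relative error exceeds $1/2$. Otherwise, Lemma 8(b) bounds $|\log(\widehat P_j^1/\widehat P_j^0)-O_{t_0}(\sigma_{j0})|$ by the right side, and Lemma 8(c) shows that the clipped inverse is Lipschitz. The bounds on $P_j^y$ follow from $P_j^y\ge c\,\phi_{\sigma_{j0}}(\Delta_0,a_j)/L$ and $e^{-t^2/2}\asymp q\sqrt L$.

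(d) Put $\Lambda=\widehat P_{jk}/P_{jk}$ and $\epsilon=\epsilon_j+\epsilon_k$. We have $(\log H)'\ge cL$ and $\widehat\sigma_{jk}\ge-\rho$. Hence
$$(\widehat\sigma_{jk}-\sigma_{jk})_+\le\frac CL(\log_+\Lambda+\epsilon),$$
$$(\sigma_{jk}-\widehat\sigma_{jk})_+\le\min\Big\{d,\ \frac CL\Big(\log_+\frac1\Lambda+\epsilon\Big)\Big\}\le C\Big(d+\frac1L\Big)(1-\Lambda)_++C\epsilon .$$
The last step treats $\Lambda<1/2$ and $\Lambda\ge1/2$ separately. Both $\log_+^2\Lambda$ and $(1-\Lambda)_+^2$ are at most $\min\{(\Lambda-1)^2,1+\Lambda\}$. Their conditional means are thus at most $\min\{1/(mP_{jk}),2\}$, and part (b) completes the proof. ∎

**Lemma 4.** *Under Assumptions 1–3, there are constants $c_1$ and $C_1$ such that the following event $\mathcal A$ has probability at least $1-Cp^2e^{-cnq^2}$: every weak pair has $|\sigma_{jk}|\le C_1/L$, and every other pair of covariates has $|\sigma_{jk}|\ge c_1/L$.*

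*Proof.* By Lemma 3(a), $\mathcal G_0$ fails in the screening batch with probability at most $Cpe^{-cnq/L^2}$. We have $H(0)=\bar q^2$ and $(\log H)'\asymp L$. By Lemma 3(b), we can therefore choose the constants so that, on $\mathcal G_0$,
$$|\sigma_{jk}|>\frac{C_1}L\ \Rightarrow\ \frac{P_{jk}}{\bar q^2}\notin\Big[\frac14,4\Big],\qquad |\sigma_{jk}|<\frac{c_1}L\ \Rightarrow\ \frac{P_{jk}}{\bar q^2}\in\Big[\frac34,\frac54\Big].$$
In either case, the Chernoff bounds show that the pair is classified wrongly with probability at most $2e^{-cnq^2}$. Take a union bound over pairs. ∎

**Lemma 5.** *Suppose that Assumptions 1–4 and (2) hold, with $\psi_0<\eta^3/2$ and $C_0\ge1$. Fix a screening outcome in $\mathcal A$. Fix $\beta$ with at most $s_1$ nonzero entries and $\|\beta\|_2^2\le\kappa$, and put $b=(1,-\beta^\top)^\top$. Let $E$ consist of rows $1,\dots,p$ of $\widehat\Sigma-\Sigma$, for a fresh batch with $m\le n$ and $mq^2\ge\max(L^2,6L^{-1}\log p)$. Then*
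$$\mathbb E\|Eb\|_\#^2\le C\Big(\frac nm\Big)^2\big(\psi+\psi^{2/3}\|\beta-\beta^*\|_2^2\big),$$
*where $C$ does not depend on $\psi_0$ or $C_0$.*

*Proof.* Put
$$\tau=\frac nm,\qquad\lambda^2=\frac{\ell}{nq^2L^2},\qquad\zeta^2=\frac\ell{mq}.$$
The hypotheses give
$$s\lambda^2\le\psi\le1,\qquad L\lambda\le1,\qquad\zeta\le1,\qquad L^3\zeta\le\sqrt\tau\,\lambda,\qquad\|b\|_2\le C,\qquad\|b\|_1\le C\sqrt s .$$

*Step 1: a good event.* Let $\mathcal G_j$, for $j\ge1$, be the event that in each of groups 1 and 2,
$$\sum_iB_{ij}\le2mq\qquad\text{and}\qquad\sum_i1(|Z_{ij}|>4t)\le mq^2 .$$
Let $\mathcal G=\bigcap_{j=0}^p\mathcal G_j$. Since $\mathbb P(|Z_{ij}|>4t)\le q^4$, the second condition fails with probability at most $(eq^2)^{mq^2}\le e^{-Lmq^2}$. On $\mathcal G_0$, the first fails with conditional probability at most $e^{-cmq}$. Together with Lemma 3(a), this gives $\mathbb P(\mathcal G^c)\le Cpe^{-Lmq^2}$.

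All entries of $E$ are bounded by 2. Hence
$$\mathbb E(1_{\mathcal G^c}\|Eb\|_2^2)\le Cp^3e^{-Lmq^2}\le Ce^{-Lmq^2/2}\le\frac C{L^2mq^2}\le C\tau\psi .$$

For a random variable $V$, write $[V]_\nu=\{\mathbb E(1_{\mathcal G}|V|^\nu)\}^{1/\nu}$. Lemma 3(a) gives $[\epsilon_j]_{4\ell}\le C\zeta$. Put $s_2=\min(p,s+s_1)$. For a random vector $x\in\mathbb R^p$, the power mean inequality and Jensen's inequality give
$$\mathbb E(1_{\mathcal G}\|x\|_\#^2)\le s_2\Big(\frac p{s_2}\Big)^{1/\ell}\max_j[x_j]_{2\ell}^2\le Cs\max_j[x_j]_{2\ell}^2.\tag{11}$$

Split $E=E^{\rm I}+E^{\rm II}+E^{\rm III}+E^{\rm IV}$ according to the type of entry:

- I: pairs of covariates with $\sigma_{jk}\le-\rho/2$, which are not weak on $\mathcal A$;
- II: the other pairs of covariates that are not weak, and label entries with $|\sigma_{j0}|>1/L$;
- III: label entries with $|\sigma_{j0}|\le1/L$;
- IV: weak pairs.

*Step 2: type I.* By (4), each row and column has at most $C$ such entries. Write $d_{jk}=\sigma_{jk}+\rho$. Lemma 8(a) gives $mH(\sigma_{jk})\ge cNe^{cLd_{jk}}/\tau$. By Lemma 3(d),
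$$[E_{jk}]_2^2\le C\tau V(d_{jk})+C\zeta^2,\qquad V(d)=\frac{(d+1/L)^2}{1+Ne^{cLd}} .$$
We claim that
$$\sup_{d\ge0}V(d)\le\frac{C\delta^2}{1+N},\qquad\sup_{d\ge0}dV(d)\le\frac{C\delta^3}{1+N}.\tag{12}$$
It suffices to bound $(1+x)^i/(1+Ne^{cx})$ for $x\ge0$ and $i=2,3$. If $N\ge1$, this is at most $C/N$. If $N<1$, put $x_0=c^{-1}\log(1/N)$. The ratio is then at most $(1+x)^ie^{-c(x-x_0)_+}\le C(1+x_0)^i$. This proves (12).

Combine the first bound in (12) with $\|\beta^*\|_2^2\le\kappa$, and the second with Lemma 2 and Assumption 4. This gives
$$\sum_{(j,k)\text{ of type I}}\beta_k^{*2}\,V(d_{jk})\le C\,\frac{\min(\delta^2,s\delta^3)}{1+N}=C\psi_2 .$$
Since $\delta\le1$, we also have $\delta^2/(1+N)\le\psi_2^{2/3}$. Now apply the Cauchy–Schwarz inequality within each row, and use $\beta_k^2\le2\beta_k^{*2}+2(\beta_k-\beta_k^*)^2$. We obtain
$$\mathbb E(1_{\mathcal G}\|E^{\rm I}b\|_2^2)\le C\tau\big(\psi+\psi^{2/3}\|\beta-\beta^*\|_2^2\big).$$

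*Step 3: type II.* By (4) and the definition of $\mathcal A$, each row and column has at most $CL^2$ such entries. By (6) and Lemmas 3(c) and 8(a), the corresponding probabilities $H(\sigma_{jk})$ and $P_j^y$ are at least $q^{\kappa+1-3\eta}$. Lemma 3(c), Lemma 3(d) and (7) give $[E_{jk}]_2^2\le C\tau q^\eta\psi+CL\zeta^2$. Therefore
$$\mathbb E(1_{\mathcal G}\|E^{\rm II}b\|_2^2)\le CL^4(\tau q^\eta\psi+L\zeta^2)\le C\tau\psi .$$

*Step 4: type III.* Here $P_j^y\ge q/L$. Lemmas 3(c) and 7 give
$$[E_{j0}]_{2\ell}\le C(\sqrt L\,\zeta+L\zeta^2)\le C\tau\lambda .$$
By (11), $\mathbb E(1_{\mathcal G}\|E^{\rm III}b\|_\#^2)\le C\tau^2\psi$.

*Step 5: type IV, decomposition.* By (11), it remains to prove that $[(E^{\rm IV}b)_j]_{2\ell}\le C\tau\lambda$ for each $j$. Fix $j$, and let $k$ range over its weak partners, so that $|\sigma_{jk}|\le C_1/L$.

By Lemma 8(a), on $|x|\le2C_1$ the function $x\mapsto G(x/L)/q^2$ has first derivative of order one, and bounded second and third derivatives. Hence $h$ and $\Psi$ are bounded by $C/L$, and are Lipschitz with constant $C/(q^2L)$. Moreover, for coefficients $\alpha_1,\alpha_2$ depending on $\sigma_{jk}$ and for all real $x$,
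$$\big|h\{G(\sigma_{jk})+x\}-\sigma_{jk}-\alpha_1x-\alpha_2x^2\big|\le\frac{C|x|^3}{q^6L}.\tag{13}$$
For $|x|\le cq^2$ this is Taylor's theorem, with $|\alpha_i|\le C/(q^{2i}L)$. For larger $|x|$, each term on the left is separately bounded by the right side.

Put $\xi_i=B_{ij}-\bar q$ and
$$\pi_k(z)=\bar\Phi\Big\{\frac{a_k-\sigma_{jk}z}{(1-\sigma_{jk}^2)^{1/2}}\Big\},$$
the conditional probability that $B_{ik}=1$ given $Z_{ij}=z$. In group $g$, write
$$\widehat c_{jk}^{(g)}=G(\sigma_{jk})+D_k^{(g)}+\mu_k^{(g)},\qquad D_k^{(g)}=\frac1m\sum_i\xi_i\{B_{ik}-\pi_k(Z_{ij})\},$$
which defines $\mu_k^{(g)}$. Set
$$U_k=\Psi\{G(\sigma_{jk})+D_k^{(1)},\ G(\sigma_{jk})+D_k^{(2)}\}-\sigma_{jk}.$$
The Lipschitz bound gives
$$|(E^{\rm IV}b)_j|\le\Big|\sum_kb_kU_k\Big|+\frac C{q^2L}\sum_{g=1}^2\sum_k|b_k|\,|\mu_k^{(g)}|.\tag{14}$$

*Step 6: the second term in (14).* Fix $g$. Put $A_i=\xi_i\{\pi_k(Z_{ij})-q_k\}$, and let bars denote averages over the group. By Plackett's (1954) identity,
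$$c_{jk}:=\mathbb E_0A_i=\int_0^{\sigma_{jk}}\phi_r(a_j,a_k)\,dr,\qquad G(\sigma_{jk})=\int_0^{\sigma_{jk}}\phi_r(t,t)\,dr .$$
We have
$$\mu_k^{(g)}=(\bar A-c_{jk})+\{c_{jk}-G(\sigma_{jk})\}+(q_k-\bar q)\,\bar\xi.\tag{15}$$

The derivative of $\pi_k(z)$ with respect to the correlation $r$ is $\phi(x)(z-ra_k)/(1-r^2)^{3/2}$, where $x=(a_k-rz)/(1-r^2)^{1/2}$. On $\mathcal G_0$, if $|r|\le C_1/L$ and $|z|\le4t$, then $|x-t|\le C/t$, so $\phi(x)\le Cqt$. It follows that
$$|\pi_k(z)-q_k|\le C|\sigma_{jk}|\,\{qL+|z|\,1(|z|>4t)\}.\tag{16}$$
We have $\mathbb E_0\xi_i^2\le2q$ and $\mathbb P(|Z_{ij}|>4t)\le q^4$. With the Cauchy–Schwarz inequality, (16) therefore yields $\mathbb E_0|A_i|^u\le u!\,(C|\sigma_{jk}|)^uq^2$ for every integer $u\ge2$. By Lemma 7,
$$[\bar A-c_{jk}]_{2\ell}\le C|\sigma_{jk}|\Big(q\sqrt{\frac\ell m}+\frac\ell m\Big)\le C|\sigma_{jk}|\,\tau\lambda\,q^2L .$$

By Lemma 3(b), $\phi_r(a_j,a_k)/\phi_r(t,t)=1+O(\epsilon_j+\epsilon_k)$. The second term in (15) thus has norm $[\,\cdot\,]_{2\ell}$ at most $C|\sigma_{jk}|\zeta q^2L$. Lemmas 3(a) and 7 give $[\bar\xi]_{4\ell}\le Cq\zeta$, so the third term has norm at most $Cq^2\zeta^2$. Altogether,
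$$[\mu_k^{(g)}]_{2\ell}\le C\tau q^2L\,(|\sigma_{jk}|\lambda+\lambda^2).$$
By (4), $\sum_k|b_k||\sigma_{jk}|\le C$, and $\|b\|_1\lambda\le C$. Hence the second term in (14) has norm at most $C\tau\lambda$.

*Step 7: the first term in (14).* Condition on group 0 and on the latent values $Z_{ij}$ in groups 1 and 2. Work on $\mathcal G_0\cap\mathcal G_j$, which is determined by these variables and contains $\mathcal G$.

The variables $D_k^{(1)}$ and $D_k^{(2)}$ are now independent averages of independent centered terms bounded by one. By (16), $\pi_k(z)\le Cq$ for $|z|\le4t$. The definition of $\mathcal G_j$ then gives
$$\frac1m\sum_i\xi_i^2\,\pi_k(Z_{ij})\le Cq^2 .$$
By Lemma 7, $|D_k^{(g)}|>x$ has conditional probability at most $2e^{-cmx^2/q^2}$ for $x\le q^2$. Its conditional third absolute moment is at most $Cq^3m^{-3/2}$.

Put $v=1/(mq^2L^2)=\tau\lambda^2/\ell$. Boundedness and Lipschitz continuity of $\Psi$ give
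$$|U_k|\le\frac C{q^2L}\sum_{g=1}^2\min(|D_k^{(g)}|,q^2).$$
So $U_k$ is conditionally sub-Gaussian with variance parameter $Cv$. By (13),
$$U_k=\frac{\alpha_1}2\big(D_k^{(1)}+D_k^{(2)}\big)+\alpha_2D_k^{(1)}D_k^{(2)}+O\Big(\frac{|D_k^{(1)}|^3+|D_k^{(2)}|^3}{q^6L}\Big).$$
The first two terms have conditional mean zero. The conditional mean $\bar U_k$ of $U_k$ therefore satisfies $|\bar U_k|\le CL^{-1}(mq^2)^{-3/2}\le Cv$, since $mq^2\ge L^2$.

Under the conditioning, $U_k$ depends only on latent column $k$. The conditional covariance matrix $\Gamma$ of the other latent coordinates given $Z_j$ has eigenvalues between those of $\Sigma$, so $\Gamma\preceq\kappa\operatorname{diag}(\Gamma)$. Lemma 6 gives, conditionally and for every real $x$,
$$\mathbb E\exp\Big\{x\sum_kb_k(U_k-\bar U_k)\Big\}\le\prod_k\Big[\mathbb E\exp\{\kappa xb_k(U_k-\bar U_k)\}\Big]^{1/\kappa}\le e^{Cx^2v}.$$
Consequently
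$$\Big[\sum_kb_kU_k\Big]_{2\ell}\le C\sqrt{\ell v}+C\sqrt s\,v\le C\tau\lambda .$$
This settles type IV. Adding the four types and the contribution of $\mathcal G^c$ proves the lemma. ∎

### A.3 Supporting lemmas based on existing results

**Lemma 6** (Chen et al., 2015, Theorem 1). *Let $V_1,\dots,V_K$ be jointly Gaussian centered vectors whose joint covariance matrix is at most $\kappa$ times its block diagonal part, in the positive semidefinite order. Then, for nonnegative measurable functions $f_k$,*
$$\mathbb E\prod_kf_k(V_k)\le\prod_k\{\mathbb Ef_k(V_k)^\kappa\}^{1/\kappa}.$$

**Lemma 7** (Bernstein's inequality; Boucheron et al., 2013, Theorems 2.3 and 2.10). *Let $A_1,\dots,A_m$ be independent, with $m^{-1}\sum_i\mathbb E|A_i|^u\le u!\,vK^{u-2}$ for all integers $u\ge2$. Then $D=\bar A-\mathbb E\bar A$ satisfies, for $x>0$ and $\nu\ge2$,*
$$\mathbb P(|D|>x)\le2e^{-cm\min(x^2/v,\ x/K)},\qquad(\mathbb E|D|^\nu)^{1/\nu}\le C\Big(\sqrt{\frac{v\nu}m}+\frac{K\nu}m\Big).$$

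### A.4 Auxiliary lemmas

The next two lemmas are standard. We prove them in the forms used above.

**Lemma 8.** *Let $\bar\Phi(t)\in[q/2,q]$, so that $t^2\sim2L$ and $e^{-t^2/2}\asymp q\sqrt L$. Let $|r|\le(1+\rho)/2$.*

*(a) We have $H'(r)=\phi_r(t,t)\asymp e^{-t^2/(1+r)}$ and $H(r)\asymp H'(r)/L$. Also $|H''|\le CLH'$ and $|H'''|\le CL^2H'$. In particular, $(\log H)'\asymp L$ and $nH(-\rho)\asymp N$.*

*(b) Let $S$ be any of the four quadrants with corner $a\in[-3t,3t]^2$. Then $\mathbb P_r(S)\ge c\phi_r(a)/L$ and $\mathbb E_r(\|W\|_2^4\mid S)\le CL^2$. As a function of the corner, $\log\mathbb P_r(S)$ is Lipschitz with constant $Ct$.*

*(c) Let $|a|\le M_0$. If $r\le0$, then $\mathbb P_r(W_1>a,W_2>t)\le C\phi_r(a,t)$. For either sign of $r$, $O_a'(r)\ge c$.*

*Proof.* Let $\Omega$ be the inverse covariance matrix of $W$.

(b) The gradient $-\Omega z$ of $\log\phi_r(z)$ has norm at most $Ct$ near $a$. Integrating over a square of side $1/t$ at the corner gives $\mathbb P_r(S)\ge c\phi_r(a)/L\ge e^{-Ct^2}$. For a large constant $A$, the contribution of $\|W\|_2>At$ to $\mathbb E_r\|W\|_2^4$ is smaller than this probability. This proves the moment bound. The gradient of $\log\mathbb P_r(S)$ in the corner is $-\Omega\,\mathbb E_r(W\mid S)$, which therefore has norm at most $Ct$.

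(a) Plackett's (1954) identity gives
$$H'(r)=\phi_r(t,t)=\frac{e^{-t^2/(1+r)}}{2\pi(1-r^2)^{1/2}},$$
and differentiation gives the bounds on $H''$ and $H'''$. By concavity of $\log\phi_r$, we have $\phi_r(t+x,t+y)\le\phi_r(t,t)e^{-t(x+y)/(1+r)}$. Thus $H(r)\le(1+r)^2\phi_r(t,t)/t^2$. Part (b) gives the matching lower bound.

(c) If $r\le0$, then $a-rt\ge-M_0$ and $t-ra\ge0$. Expanding the quadratic exponent gives, for $x,y\ge0$,
$$\phi_r(a+x,t+y)\le\phi_r(a,t)\,e^{Cx-c(x^2+y^2)} .$$
Integration proves the first claim. If $r\ge0$, reflecting $W_1$ gives the same bound for $\mathbb P_r(W_1\le a,W_2>t)$. By Plackett's identity, $O_a'(r)$ equals $\phi_r(a,t)$ times the sum of the reciprocals of these two probabilities, so it is at least $c$. ∎

**Lemma 9.** *Under Assumption 4, for every $y\in\mathbb R^p$,*
$$\|\mathcal Ty-\beta^*\|_2\le(1+\kappa^{-2})\|y-\beta^*\|_\# .$$

*Proof.* The claim is trivial if $s_1=p$. Otherwise, let $I$ be the set of retained indices, let $S$ be the support of $\beta^*$, and put $A=I\cup S$. Then
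$$\|\mathcal Ty-\beta^*\|_2\le\|(y-\beta^*)_A\|_2+\|y_{S\setminus I}\|_2 .$$
Each entry of $y$ on $S\setminus I$ is no larger in absolute value than any entry on $I\setminus S$. The latter set has at least $s_1-s\ge\kappa^4s$ elements. Hence
$$\|y_{S\setminus I}\|_2\le\kappa^{-2}\|y_{I\setminus S}\|_2\le\kappa^{-2}\|(y-\beta^*)_A\|_2 .$$
Since $|A|\le s+s_1$, the claim follows. ∎
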